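# A Short Proof of the Path-Integral Stability Bound for Drifting MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a discounted Markov decision process (MDP) drifts along a differentiable path, its optimal action-value function drifts with it. Zhang, Imani and Lan (2026) bound this displacement by three terms: the length of the path, its curvature, and a penalty for switches of the optimal action. We prove their bound in one paragraph. The argument freezes the optimal value at the start of the path and differentiates a single Bellman backup. Since no maximum is differentiated, action switches need no treatment. The result is also stronger: the displacement is at most the path length divided by $1-\gamma$, and this constant is optimal. The original paper uses two normalizations of its dual norm. We cover both, and determine exactly on which state spaces the bound holds with its suggested scale factor.

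## 1. Introduction

A reinforcement learning agent in a changing environment pursues a moving target, the optimal action-value function $Q^\star$. Tracking guarantees therefore begin with an estimate of how far that target moves. For a differentiable path of MDPs $\tau\mapsto M(\tau)$ with discount $\gamma$, the main theorem of Zhang, Imani and Lan (2026, Theorem 5.4), henceforth ZIL, states that

$$
\|Q^\star_{\tau_1}-Q^\star_{\tau_0}\|_\infty\le
\frac{\mathrm{PL}(\tau_0,\tau_1)}{(1-\gamma)^2}
+\frac{\mathrm{Curv}(\tau_0,\tau_1)}{(1-\gamma)^3}
+\Phi(\tau_0,\tau_1).
\tag{1}
$$

Here $\mathrm{PL}$ is the path length, $\mathrm{Curv}$ is the curvature, and $\Phi$ charges for *kinks*, the parameters at which the action gap vanishes.

Their proof differentiates $Q^\star_\tau$, which need not be differentiable at a kink. It therefore uses an envelope lemma, a resolvent formula for the derivative, a partition into regular intervals and kink windows, and a separate estimate on each window. Yet the left side of (1) involves only two optimal value functions. *Can it be bounded without looking at the ones in between?*

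It can. We keep $V^\star_{\tau_0}$ fixed and let only the reward and the transition law move. The resulting backup is linear in the model, so it is differentiable along the whole path.

This note contributes the following.

- **A one-paragraph proof.** We derive (1) from the Bellman equations at the two endpoints and the fundamental theorem of calculus for one scalar function.
- **The optimal bound.** The same paragraph gives $\mathrm{PL}/(1-\gamma)$, on general state spaces and with no condition on ties (Theorem 5.1).
- **The exact scope of the statement.** If test functions are capped at $1$ and transition drift is weighted only by the Lipschitz constant of the optimal values, then (1) holds for all paths precisely when the state space has diameter at most $2/(\gamma(1-\gamma))$ (Proposition 5.3).

## 2. Related Work

**Path-integral bounds.** The only earlier proof of (1) that we know is in Appendix H of ZIL. Its envelope lemma is proved for finite MDPs, and it takes the kinks to be isolated. On kink windows it invokes an inverse-gap lemma for which we found no proof in that paper. Two features of our result are already visible there: the curvature term is added only at the last step, and a rate of order $(1-\gamma)^{-1}$ is obtained at regular parameters before being relaxed.

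**Comparing two MDPs.** Continuity of optimal values in the model is classical (Müller, 1997; Csáji and Monostori, 2008). The closest results are those of Bozkurt et al. (2024, Lemma 3) and Zhou et al. (2024, Theorem 2.4), which test the mismatch between two models on the optimal value of one of them. We borrow that idea, along with the standard step of solving $D\le\gamma D+\varepsilon$ for $D$. Under the regularity hypotheses of those papers, one could also reach (1) by proving the two-model theorem, passing from $V^\star$ to $Q^\star$, and bounding the reward and Wasserstein distances between the endpoints by lengths.

**Drifting fixed points and action switches.** Zhang (2026, Theorem 8.7) bounds the drift of the fixed points of a sequence of contractions by their accumulated mismatch over a sup-norm ball. Wang et al. (2026) control soft Bellman operators through $\ell_1$ transition drift. Both test transitions against arbitrary bounded functions, whereas $\mathrm{PL}$ uses Lipschitz tests. Hidajat (2026) studies the regret caused by changes of the optimal policy, which is a different quantity from the displacement of $Q^\star$.

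**Our approach.** We apply the classical comparison idea directly to the speed of one backup, at one state–action pair. This removes every lemma from the proof in ZIL. It also shortens the route through two-model theorems, since it needs no distance between models and no passage from $V^\star$ to $Q^\star$. We claim no new perturbation principle.

## 3. Preliminaries

We work in the setting of ZIL. Let $(\mathcal S,d)$ be a metric space, $\mathcal A$ an action set, and $\gamma\in(0,1)$. For $\tau\in[0,1]$, the MDP $M(\tau)$ has bounded reward $r_\tau$ and transition kernel $P_\tau$. Its optimal values are the bounded functions satisfying

$$
Q^\star_\tau(s,a)=r_\tau(s,a)+\gamma\int V^\star_\tau\,dP_\tau(\cdot\mid s,a),
\qquad
V^\star_\tau(s)=\sup_{a}Q^\star_\tau(s,a).
\tag{2}
$$

**Definition 3.1 (Differentiable path).** The path is *differentiable* if, for all $\tau$ and $(s,a)$, the derivative $\partial_\tau r_\tau(s,a)$ exists and there is a finite signed measure $\partial_\tau P_\tau(\cdot\mid s,a)$ with

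$$
\frac{d}{d\tau}\int f\,dP_\tau(\cdot\mid s,a)=\int f\,d\big(\partial_\tau P_\tau(\cdot\mid s,a)\big)
$$

for every bounded Lipschitz function $f$.

After rescaling $f$, this is the condition in Definition 3.1 of ZIL. Taking $f=1$ shows that $\partial_\tau P_\tau(\cdot\mid s,a)$ has total mass zero.

**Assumption 3.2 (Standing hypotheses).** The path is differentiable, and $\sup_\tau\|V^\star_\tau\|_{\mathrm{Lip}}<\infty$.

**Definition 3.3 (Dual norms).** For a finite signed measure $\xi$ of mass zero, put $\|\xi\|_*=\sup_f|\int f\,d\xi|$. For the *uncapped* norm, $f$ ranges over the bounded $1$-Lipschitz functions. For the *capped* norm, $f$ must also satisfy $\|f\|_\infty\le1$.

ZIL define the capped norm in their Section 3 and use the uncapped norm in their proofs (Appendices A and H.2). Below, $\|\cdot\|_*$ denotes either one unless we specify. Admitting unbounded integrable tests would not change the uncapped norm, by truncation and dominated convergence.

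## 4. Measuring the Path

The path length combines reward drift and transition drift. ZIL weight the latter by a factor $L_s>0$, chosen to convert the dual norm into units of value. We write this requirement as an inequality, which we need only at the starting parameter.

**Definition 4.1 (Conversion scale).** A number $L_s>0$ is a *conversion scale at $\tau_0$* if

$$
\Big|\int V^\star_{\tau_0}\,d\xi\Big|\le L_s\|\xi\|_*
\quad\text{for every finite signed measure }\xi\text{ of mass zero}.
\tag{3}
$$

For the uncapped norm, every positive $L_s\ge\|V^\star_{\tau_0}\|_{\mathrm{Lip}}$ qualifies, because $V^\star_{\tau_0}/L_s$ is a test function. This includes the choice $L_s=\sup_\tau\|V^\star_\tau\|_{\mathrm{Lip}}$ suggested by ZIL, so (3) adds no hypothesis to the theorem they prove. For the capped norm, every positive $L_s\ge\max\{\|V^\star_{\tau_0}\|_{\mathrm{Lip}},\|V^\star_{\tau_0}\|_\infty\}$ qualifies for the same reason. Section 5.1 treats the suggested choice under the capped norm.

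**Definition 4.2 (Length, curvature and kink penalty).** Let $p_\tau=\sup_{s,a}\|\partial_\tau P_\tau(\cdot\mid s,a)\|_*$. The *path length* is

$$
\mathrm{PL}(\tau_0,\tau_1)=\int_{\tau_0}^{\tau_1}\big(\|\partial_\tau r_\tau\|_\infty+L_s\,p_\tau\big)\,d\tau .
$$

When second derivatives exist, $\mathrm{Curv}(\tau_0,\tau_1)$ is the same integral with $\partial_{\tau\tau}$ in place of $\partial_\tau$. The *gap* $g_\tau$ is the infimum over states of the difference between the best and second-best values of $Q^\star_\tau(s,\cdot)$, and a *kink* is a zero of $g$. Given a cutoff $\delta>0$, the penalty $\Phi(\tau_0,\tau_1)$ sums the integrals of $1/\max\{g_\tau,\delta\}$ over small disjoint windows around the kinks in $[\tau_0,\tau_1]$.

As in ZIL, the speeds in these integrals are understood to be measurable. We allow the integrals to be infinite. Our upper bounds use nothing about $\mathrm{Curv}$ and $\Phi$ except that they are nonnegative.

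## 5. Bounding the Motion of the Optimal Fixed Point

This section shows that length alone controls the displacement of $Q^\star$. The proofs are in Appendix A.

**Theorem 5.1 (Length bound).** *Under Assumption 3.2, let $0\le\tau_0<\tau_1\le1$ and let $L_s$ be a conversion scale at $\tau_0$. Then*

$$
\|Q^\star_{\tau_1}-Q^\star_{\tau_0}\|_\infty
\le\frac1{1-\gamma}\int_{\tau_0}^{\tau_1}\big(\|\partial_\tau r_\tau\|_\infty+\gamma L_s\,p_\tau\big)\,d\tau
\le\frac{\mathrm{PL}(\tau_0,\tau_1)}{1-\gamma}.
\tag{4}
$$

*In particular, (1) holds whenever its right side is defined, for every choice of cutoff and kink windows.*

Thus $\mathrm{PL}(\tau_0,\tau)\le(1-\gamma)\varepsilon$ certifies that $Q^\star_\tau$ is within $\varepsilon$ of $Q^\star_{\tau_0}$. The certificate remains valid if the optimal action switches infinitely often, or if ties persist over a whole interval.

**Proposition 5.2 (Optimal constant).** *For every $\gamma\in(0,1)$ there is a path of positive length, with $\mathrm{Curv}=\Phi=0$, on which both inequalities in (4) are equalities.*

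The coefficient $(1-\gamma)^{-1}$ therefore cannot be lowered, even if curvature and kink terms are added.

### 5.1 Capped tests: the exact diameter threshold

One reading of (1) remains: the capped norm, with $L_s$ required only to bound the Lipschitz constants. Such an $L_s$ need not satisfy (3), since a capped test function varies by at most $2$. The spare factor $(1-\gamma)^{-1}$ in (1) compensates for this up to an exact threshold.

**Proposition 5.3 (Diameter threshold).** *Fix $(\mathcal S,d)$ and $\gamma$, and use the capped norm.*

1. *If $\operatorname{diam}\mathcal S\le\frac{2}{\gamma(1-\gamma)}$, then for every path satisfying Assumption 3.2 and every positive $L_s\ge\sup_\tau\|V^\star_\tau\|_{\mathrm{Lip}}$,*
$$
\|Q^\star_{\tau_1}-Q^\star_{\tau_0}\|_\infty\le\frac{\mathrm{PL}(\tau_0,\tau_1)}{(1-\gamma)^2}.
$$
*In particular, (1) holds.*
2. *If $\operatorname{diam}\mathcal S>\frac{2}{\gamma(1-\gamma)}$, then some two-action path on $\mathcal S$ satisfies Assumption 3.2 and violates (1) with $L_s=\sup_\tau\|V^\star_\tau\|_{\mathrm{Lip}}$.*

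So under this reading we obtain (1) on every state space where it is true. On larger spaces one must either remove the cap, as the proofs in ZIL do, or enlarge $L_s$ to a conversion scale. Theorem 5.1 covers both options.

## 6. Conclusion

Freezing one optimal value function reduces the path-integral stability bound to calculus in one variable. The argument gives the optimal estimate $\mathrm{PL}/(1-\gamma)$. Curvature and near-ties may matter for the behavior of a learning algorithm, but they are not needed to bound the displacement of $Q^\star$.

## A. Proof

The only outside result we use is the fundamental theorem of calculus: if a real function $h$ is differentiable at every point of $[\tau_0,\tau_1]$ and $h'$ is Lebesgue integrable, then $h(\tau_1)-h(\tau_0)=\int_{\tau_0}^{\tau_1}h'$ (Rudin, 1987, Theorem 7.21). For the twice differentiable paths in (1), the function $h$ below is $C^1$, and the elementary version suffices.

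### A.1 Proof of Theorem 5.1

Let $D=\|Q^\star_{\tau_1}-Q^\star_{\tau_0}\|_\infty<\infty$, and let $I$ be the integral in (4), which we may assume finite. Fix $(s,a)$ and set

$$
h(\tau)=r_\tau(s,a)+\gamma\int V^\star_{\tau_0}\,dP_\tau(\cdot\mid s,a).
$$

Since $V^\star_{\tau_0}$ is bounded and Lipschitz, $h$ is differentiable, and (3) gives $|h'(\tau)|\le\|\partial_\tau r_\tau\|_\infty+\gamma L_s\,p_\tau$. Hence $|h(\tau_1)-h(\tau_0)|\le I$. Subtracting the Bellman equations (2) at the two endpoints gives

$$
Q^\star_{\tau_1}(s,a)-Q^\star_{\tau_0}(s,a)
=h(\tau_1)-h(\tau_0)+\gamma\int\big(V^\star_{\tau_1}-V^\star_{\tau_0}\big)\,dP_{\tau_1}(\cdot\mid s,a).
$$

The integrand has absolute value at most $D$, because functions that differ by at most $D$ have suprema that differ by at most $D$. Taking absolute values and the supremum over $(s,a)$ yields $D\le I+\gamma D$. Since $I\le\mathrm{PL}(\tau_0,\tau_1)$, this proves (4). Inequality (1) follows from $(1-\gamma)^{-1}\le(1-\gamma)^{-2}$ and $\mathrm{Curv},\Phi\ge0$. ∎

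### A.2 Proof of Proposition 5.2

Take one state, actions $a\in\{0,1\}$, and $r_\tau(a)=\tau-a$. Then $Q^\star_\tau(a)=\tau/(1-\gamma)-a$ solves (2). The path is affine and $g_\tau=1$, so $\mathrm{Curv}=\Phi=0$. Also $p_\tau=0$ and $\|\partial_\tau r_\tau\|_\infty=1$, so all three expressions in (4) equal $(\tau_1-\tau_0)/(1-\gamma)$. ∎

### A.3 Proof of Proposition 5.3

Write $c=1/(\gamma(1-\gamma))$, and note that $c\ge1$.

**Part 1.** Let $m$ be the midpoint of $\inf V^\star_{\tau_0}$ and $\sup V^\star_{\tau_0}$. Then

$$
\|V^\star_{\tau_0}-m\|_\infty\le\tfrac12L_s\operatorname{diam}\mathcal S\le cL_s ,
$$

so $(V^\star_{\tau_0}-m)/(cL_s)$ is a capped test function. Constants integrate to zero against measures of mass zero, so $cL_s$ is a conversion scale at $\tau_0$. The first inequality in (4), applied with this scale, gives

$$
\|Q^\star_{\tau_1}-Q^\star_{\tau_0}\|_\infty
\le\frac1{1-\gamma}\int_{\tau_0}^{\tau_1}\Big(\|\partial_\tau r_\tau\|_\infty+\frac{L_s\,p_\tau}{1-\gamma}\Big)\,d\tau
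\le\frac{\mathrm{PL}(\tau_0,\tau_1)}{(1-\gamma)^2},
$$

where $\mathrm{PL}$ is computed with the original $L_s$.

**Part 2.** Choose $x,y\in\mathcal S$ with $b=d(x,y)>2c$, and put $u(s)=\min\{d(s,x),b\}$. Writing $\delta_x,\delta_y$ for point masses, define for $a\in\{0,1\}$

$$
r_\tau(s,a)=u(s)-a,\qquad P_\tau(\cdot\mid s,a)=(1-\tau)\delta_x+\tau\delta_y .
$$

Since $u(x)=0$ and $u(y)=b$, substitution in (2) shows that

$$
Q^\star_\tau(s,a)=u(s)-a+\frac{\gamma b\,\tau}{1-\gamma}.
$$

Hence $\|V^\star_\tau\|_{\mathrm{Lip}}=1$ for all $\tau$, so Assumption 3.2 holds and $L_s=1$. The path is affine and $g_\tau=1$, so $\mathrm{Curv}=\Phi=0$. The cap gives $\mathrm{PL}(0,1)=\|\delta_y-\delta_x\|_*\le2$. On $[0,1]$ the right side of (1) is therefore at most $2/(1-\gamma)^2$, while its left side is

$$
\frac{\gamma b}{1-\gamma}>\frac{2\gamma c}{1-\gamma}=\frac{2}{(1-\gamma)^2}.
$$

Thus (1) fails. ∎
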